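\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\TP}{T\mathcal{P}}
\newcommand{\TQ}{T\mathcal{Q}}

\title{\LARGE \bf Technical Report on: A Sharp Stiffness Threshold for Anchoring Bounded, Regular Sagittal Plane Templates in Stance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Greco and Koditschek conjectured that their anchoring controller draws almost every motion of a quadruped to the sagittal plane, whatever template drives the pitch. This report studies their model, a rigid body in sustained two-toe stance, with a pitch torque that may depend on the whole state. The conjecture fails for every choice of gains if the inertia is not spherical. It holds, under explicit inequalities on the gains, for all templates with bounded pitch momentum and torque that satisfy two regularity conditions. These conditions admit limit cycles, chaotic motion, and transversal hybrid switching. The threshold stiffness above which some damping anchors this entire class is found in closed form.
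\end{abstract}

\section{Anchoring Controller}\label{sec:anch}

The controller of Greco and Koditschek \cite{GK23,GKreport} regulates roll and yaw while a planar \textit{template} governs the sagittal motion. Their analysis concerns templates that settle to an equilibrium. They conjecture that almost global convergence to the sagittal plane persists for every template, including those with hybrid limit cycles. This report shows that the answer depends on how the controller's stiffness compares with the square of the pitch momentum.

As in \cite{GKreport}, let $R\in SO(3)$ be the orientation, $\omega$ the angular velocity in the stance frame, and $y=[0,1,0]^T$ the direction of the line through the toes. The inertia is $M=R^TI_BR$, where $I_B=\mathrm{diag}(I_1,I_2,I_3)$ is positive definite. Writing $u$ for the template's pitch torque, the dynamics are
\begin{equation}\label{eqn:dyn}
\begin{gathered}
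\dot R=RJ(\omega)^T,\qquad \tfrac{d}{dt}(M\omega)=\tau+uy,\\
\tau=-k\,y\times R^Ty-K_D\omega .
\end{gathered}
\end{equation}
Here $J(\omega)$ is the cross product matrix, $K_D=\mathrm{diag}(\kappa_1,0,\kappa_2)$, and $k,\kappa_1,\kappa_2>0$. The torque in \cite{GKreport} has stiffness $k=1$. Its potential is $\Phi=k(1-y^TRy)$, with the sign chosen to agree with the gradient used there. The critical set of $\Phi$ consists of the pitches $\mathcal P=\{R^Ty=y\}$ and the reversed poses $\mathcal Q=\{R^Ty=-y\}$. Their tangent bundles $\TP$ and $\TQ$, on which $\omega\in\mathrm{span}(y)$, are invariant for every $u$. The \textit{pitch momentum} $\ell=y^TM\omega$ obeys $\dot\ell=u$.

A template may compute $u$ from time, from $(R,\omega)$, and from a state $w$ in a Riemannian manifold, which holds sagittal positions, velocities, and clocks. Almost every initial state $(R,\omega,w)$ is assumed to have a unique solution on $[0,\infty)$, depending measurably on that state, with $u$ locally bounded. Call the template \textit{anchored} if almost every solution converges to $\TP$.

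Let $\Pi=I-yy^T$. The \textit{transverse state} $x=(\Pi R^Ty,\Pi M\omega)\in\mathbb R^4$ vanishes exactly on $\TP\cup\TQ$. Near $\mathcal Q$, factor $R^T$ as an element of $\mathcal Q$ with pitch angle $\phi$, followed by the shortest rotation from $-y$ to $R^Ty$. Then $x$ and $z=(\phi,\ell,w)$ are coordinates. For $L,U,\Lambda\ge0$, a template has \textit{class} $(L,U,\Lambda)$ if its closed loop has the following properties.
\begin{itemize}
\item[(T1)] Along almost every solution, $\limsup_{t\to\infty}|\ell|\le L$ and $\limsup_{t\to\infty}|u|\le U$.
\item[(T2)] For each $T$, preimages of null sets under the time-$T$ map are null.
\item[(T3)] For each $\Lambda'>\Lambda$, the initial states attracted to $\TQ$ form, up to a null set, a countable union of measurable sets $\mathcal B$ of the following kind. There is a constant $C$ such that any two solutions from $\mathcal B$ with $z(T)=\tilde z(T)$ at a time $T\ge C$ satisfy, for $t\ge T$,
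\begin{equation}\label{eqn:T3}
\mathrm{dist}\big(z(t),\tilde z(t)\big)\le Ce^{\Lambda't}\sup_{[T,\infty)}|x-\tilde x|.
\end{equation}
\end{itemize}
The last two are regularity conditions, and $\Lambda$ bounds the rate at which the template amplifies perturbations. Section \ref{sec:impl} verifies them for Lipschitz and transversally switched templates with compact limit sets. Smooth templates that settle on hyperbolic equilibria or limit cycles have $\Lambda=0$.

The threshold depends on the inertia through
\begin{equation}\label{eqn:sigma}
\sigma(I)=\begin{cases}
|I-I_2|/I_2^2, & I\ge\frac34I_2,\\[2pt]
\frac{3\sqrt3}{16}\sqrt{(I_2-I)/I^3}, & I\le\frac34I_2,
\end{cases}
\end{equation}
and $\bar\sigma=\max\{\sigma(I_1),\sigma(I_3)\}$. Let $I_-$ and $I_+$ be the least and greatest of the three moments, and put
\begin{gather*}
I_*=\max\{I_1,I_3\},\qquad \mu=I_+/I_-,\\
a=\max_j|I_j-I_2|/I_-,\qquad F=a(U+L^2/I_-),\\
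\kappa=\min\{\kappa_1,\kappa_2\},\qquad \rho=\kappa/\max\{\kappa_1,\kappa_2\},\\
\Delta=\rho(k-\bar\sigma L^2)-(1-\rho)aL^2/I_- .
\end{gather*}

\begin{theorem}\label{thm:main}
Suppose that $\Delta>0$ and
\begin{equation}\label{eqn:gain}
\kappa>\kappa_0:=\frac F\Delta\Big(\mu^2L+2\sqrt{\mu I_+\Delta}\Big).
\end{equation}
(a) Every solution of (\ref{eqn:dyn}) that obeys the bounds in (T1) converges exponentially to $\TP$ or to $\TQ$, however $u$ is generated. Among solutions with $|\ell|\le L$ and $|u|\le U$ for all $t\ge0$, the set $\TP$ is uniformly stable.

(b) If $\kappa>\kappa_0+2I_+\Lambda$, every template of class $(L,U,\Lambda)$ is anchored.
\end{theorem}

\begin{theorem}\label{thm:conv}
Let $L,U>0$ and $k<\bar\sigma L^2$. For any $\kappa_1,\kappa_2>0$ there is a smooth template $u(R,\omega)$ of class $(L,U,0)$, with a limit cycle attracting all of $\TP$, for which a nonempty open set of initial states stays away from $\TP$. If $k<\sigma(I_*)L^2$, one may take $u=\ell_0-\ell$ with $\ell_0$ constant.
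\end{theorem}

Equal damping gains give $\Delta=k-\bar\sigma L^2$. A spherical inertia gives $\bar\sigma=a=\kappa_0=0$, and any other inertia gives $\bar\sigma>0$. The two theorems therefore combine as follows.

\begin{corollary}
Let $L,U>0$ and $\Lambda\ge0$. Some $K_D$ anchors every template of class $(L,U,\Lambda)$ if $k>\bar\sigma L^2$, and none does if $k<\bar\sigma L^2$. A fixed choice of gains anchors all the classes $(L,U,0)$ if and only if $I_1=I_2=I_3$.
\end{corollary}

The setting of \cite{GKreport}, in which the pitch comes to rest at a hyperbolic equilibrium, corresponds to $L=U=\Lambda=0$. There Theorem \ref{thm:main} allows all positive gains. In related work, Bullo, Murray, and Sarti \cite{BMS} stabilize a spin axis with two torques by control on the sphere. Angeli and Praly \cite{AP} show that almost global stability survives sufficiently small exogenous disturbances when the unstable equilibria are isolated. Welde, Kvalheim, and Kumar \cite{WKK} treat cascades whose chain recurrent points are hyperbolic equilibria. Here the pitch motion may be large and recurrent, and it receives feedback from roll and yaw.

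Sections \ref{sec:energy} and \ref{sec:cross} differentiate the two parts of a Lyapunov function that does not depend on the template. They use Routh's classical splitting of the kinetic energy and the familiar device of adding a cross term to the energy \cite{KOD89}. Section \ref{sec:lyap} assembles this function and proves Theorem \ref{thm:main}(a). Section \ref{sec:null} proves part (b) by an argument of Lyapunov--Perron type. Sections \ref{sec:barrier} and \ref{sec:coning} prove Theorem \ref{thm:conv}, and Section \ref{sec:rock} shows that instability does not require full revolutions in pitch.

\subsection{The Transverse Energy}\label{sec:energy}

Describe the tilt of the body's lateral axis $n=R^Ty$ by
$$c=y^Tn,\quad q=\Pi n,\quad e=n\times y,\quad s=|q|=|e|,$$
so that $s^2+c^2=1$. Split $\omega=\alpha y+v$ and $M\omega=\ell y+p$ with $v,p\perp y$. Then $x=(q,p)$, and (\ref{eqn:dyn}) gives $\dot n=\omega\times n$ and
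\begin{equation}\label{eqn:kin}
\dot c=v^Te,\qquad \dot e=\alpha q-cv,\qquad \dot p=ke-K_Dv .
\end{equation}
With $m=y^TMy$, $b=\Pi My/m$, and $S=\Pi M\Pi-mbb^T$,
\begin{equation}\label{eqn:split}
\begin{gathered}
\alpha=\ell/m-b^Tv,\qquad p=\ell b+Sv,\\
\omega^TM\omega=\ell^2/m+v^TSv .
\end{gathered}
\end{equation}
Since $v^TSv$ is the minimum of $\omega^TM\omega$ over $\alpha$, the eigenvalues of $S$ on $y^\perp$ lie in $[I_-,I_+]$. Since $Mn=I_2n$, we have $mb=\Pi(M-I_2I)(y-cn)$, where $|y-cn|=s$. Hence
\begin{equation}\label{eqn:b}
|b|\le as,\qquad 1+a\le\mu .
\end{equation}

The total energy $\eta=\Phi+\frac12\omega^TM\omega$ satisfies
\begin{equation}\label{eqn:eta}
\dot\eta=-v^TK_Dv+u\alpha .
\end{equation}
The template's power $u\alpha$ need not vanish on $\TP$, so consider instead $E=\eta-\ell^2/2m=\Phi+\frac12v^TSv$. From $\dot M=J(\omega)M-MJ(\omega)$ we get $\dot m=-2m\,v^T(y\times b)$, and therefore
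$$\dot E=-v^TK_Dv-v^T\Big(ub+\frac{\ell^2}{m}\,y\times b\Big).$$
Whenever $|\ell|\le L$ and $|u|\le U$, it follows that
\begin{equation}\label{eqn:Edot}
\dot E\le-\kappa|v|^2+Fs|v| .
\end{equation}

\subsection{The Cross Term}\label{sec:cross}

Let $N=\mathrm{diag}(\kappa/\kappa_1,0,\kappa/\kappa_2)$ and $\Psi=\kappa c+e^TNp$. Because $NK_D=\kappa\Pi$, the damping cancels when (\ref{eqn:kin}) is used to differentiate $\Psi$. By (\ref{eqn:split}),
\begin{equation}\label{eqn:Psiexact}
\dot\Psi=k\,e^TNe+\Big(\frac\ell m q-\bar v\Big)^{T}N(\ell b+Sv),
\end{equation}
where $\bar v=(b^Tv)q+cv$ has norm at most $\mu|v|$.

The threshold comes from the product of $q$ and $b$. Write $m=I_2c^2+\bar Is^2$ with $\bar I$ between $I_1$ and $I_3$. Then $m\,q^Tb=(n-cy)^TMy=c(I_2-m)$, so
\begin{equation}\label{eqn:g}
\frac{q^Tb}{m}=-s^2g_{\bar I}(c),\quad
g_I(c):=\frac{(I-I_2)c}{\big(I_2c^2+I(1-c^2)\big)^2}.
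\end{equation}
On $[-1,1]$, the function $g_I$ is largest at $c=1$ if $I\ge I_2$, and at $c=-1$ if $\frac34I_2\le I\le I_2$. Otherwise it is largest at $c=-\sqrt{I/(3(I_2-I))}$. In each case the maximum is $\sigma(I)$. Since $\sigma$ decreases up to $I_2$ and increases afterwards, $g_{\bar I}\le\bar\sigma$.

Now use $e^TNe\ge\rho s^2$, $\|N\|\le1$, $\|N-\rho\Pi\|\le1-\rho$, and (\ref{eqn:b}) in (\ref{eqn:Psiexact}). For $|\ell|\le L$ the result is
\begin{equation}\label{eqn:Psidot}
\dot\Psi\ge\Delta s^2-\mu^2Ls|v|-\mu I_+|v|^2 .
\end{equation}

\subsection{A Lyapunov Function for All Templates}\label{sec:lyap}

The hypotheses of Theorem \ref{thm:main} are strict inequalities. We may therefore enlarge $L$, $U$, and $F$ slightly, so that $F>0$ and each solution under consideration eventually has $|\ell|\le L$ and $|u|\le U$. The estimates below hold at every state and input within these bounds. There $|x|^2$ is comparable to $|v|^2+s^2$, by (\ref{eqn:split}). The letter $C$ denotes constants that may change from line to line.

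Put $l=\mu^2L$, $r=\sqrt{\mu I_+\Delta}$, and $\epsilon=F/(l+2r)$, so that $\kappa_0=\epsilon(l+2r)^2/\Delta$. Define
\begin{align*}
W&=E+\epsilon(\kappa-\Psi)\\
&=\tfrac12v^TSv+(k+\epsilon\kappa)(1-c)-\epsilon\,e^TNp .
\end{align*}
This function equals $0$ on $\TP$ and $W_{\mathcal Q}=2(k+\epsilon\kappa)$ on $\TQ$. Since $F+\epsilon l=2\epsilon(l+r)$, inequalities (\ref{eqn:Edot}) and (\ref{eqn:Psidot}) yield
\begin{align*}
\dot W\le{}&-(\kappa-\kappa_0)|v|^2-\frac\epsilon\Delta\big((l+r)|v|-\Delta s\big)^2\\
&-\frac{2\epsilon}\Delta\,r(l+r)|v|^2 .
\end{align*}
Thus, for some $\nu_0>0$,
\begin{equation}\label{eqn:Wdot}
\dot W\le-(\kappa-\kappa_0)|v|^2-\nu_0|x|^2 .
\end{equation}

To bound $W$ itself, use $|Sv|^2\le I_+v^TSv$, $aL\le l$, and $k\ge\Delta$ to obtain
\begin{gather*}
\epsilon|e^TNp|\le\tfrac14v^TSv+(\epsilon l+\epsilon^2I_+)s^2,\\
k+\epsilon\kappa\ge\Delta+\epsilon^2(l^2+4r^2)/\Delta\ge2\epsilon l+4\epsilon^2I_+ .
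\end{gather*}
Together with $s^2\le2(1\pm c)$, these give
\begin{align}
W&\ge\tfrac14v^TSv+2\epsilon^2I_+(1-c),\label{eqn:Wlow}\\
W-W_{\mathcal Q}&\le\tfrac34v^TSv-2\epsilon^2I_+(1+c).\label{eqn:Wup}
\end{align}
Also $W\le C(|v|^2+1-c)$, so (\ref{eqn:Wdot}) and (\ref{eqn:Wlow}) prove the uniform stability of $\TP$.

Along a solution, $W$ eventually decreases to a limit $W_\infty$. Hence $\omega$ is bounded and $|x|^2$ is integrable. By (\ref{eqn:kin}) and $q=y\times e$, we have $|\dot x|\le C|x|$. Therefore $x\to0$, and for large $t$,
\begin{equation}\label{eqn:tail}
|x(t)|^2\le C\int_t^\infty|x|^2\le C\big(W(t)-W_\infty\big).
\end{equation}
In particular, $c\to1$ or $c\to-1$. In the first case $W_\infty=0$ and eventually $W\le C|x|^2$, so (\ref{eqn:Wdot}) makes the convergence exponential. In the second case $W_\infty=W_{\mathcal Q}$, and (\ref{eqn:Wup}) gives $0\le W-W_{\mathcal Q}\le I_+|v|^2$. Then (\ref{eqn:Wdot}) and (\ref{eqn:tail}) imply
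\begin{equation}\label{eqn:rate}
|x(t)|\le Ce^{-\lambda t},\qquad \lambda=\frac{\kappa-\kappa_0}{2I_+}.
\end{equation}
This proves Theorem \ref{thm:main}(a).

\subsection{The Basin of $\TQ$}\label{sec:null}

Under the hypothesis of Theorem \ref{thm:main}(b), fix $\Lambda'$ with $\Lambda<\Lambda'<\lambda$. By (\ref{eqn:rate}), a solution attracted to $\TQ$ approaches it faster than the template amplifies perturbations. This will confine such solutions to a null set.

Near $\TQ$, the transverse dynamics have the form $\dot x=X(x,\phi,\ell)$. The map $X$ is smooth, does not involve $u$, and vanishes at $x=0$. Let $X_0(\phi,\ell)$ be its $x$-derivative there, and expand
$$W-W_{\mathcal Q}=x^TH(\phi,\ell)x+O(|x|^3)$$
with $H$ symmetric. We have $\dot\phi=\ell/I_2+O(|x|)$. Comparing terms of second order in (\ref{eqn:Wdot}) gives
\begin{equation}\label{eqn:H}
X_0^TH+HX_0+\frac{\ell}{I_2}\partial_\phi H+u\,\partial_\ell H\preceq-\nu_0I
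\end{equation}
for $|\ell|\le L$ and $|u|\le U$. For fixed $z$, let $\mathcal N(z)\subset\mathbb R^4$ be the tangent plane at $x=0$ to the surface $\{v=0\}=\{p=\ell b\}$. By (\ref{eqn:Wup}), $H$ is nonpositive on $\mathcal N(z)$.

Take one of the sets $\mathcal B$ in (T3). After a further countable subdivision, its solutions share the constant in (\ref{eqn:rate}) and a time after which $|\ell|\le L$, $|u|\le U$, and $c\le-\frac12$. Let $T$ be large. Consider two solutions from $\mathcal B$ such that $z(T)=\tilde z(T)$ and the difference $\hat x=\tilde x-x$ has $\hat x(T)\in\mathcal N(z(T))$. We claim that $\Sigma=\sup_{[T,\infty)}|\hat x|$ is zero.

Evaluate $X_0$ and $H$ along the first solution, and write $\dot{\hat x}=X_0\hat x+\varrho$. Since $X(0,\cdot)=0$, the bounds (\ref{eqn:T3}) and (\ref{eqn:rate}) give
\begin{align*}
|\varrho|&\le C\big(|x|+|\tilde x|\big)\big(|\hat x|+\mathrm{dist}(z,\tilde z)\big)\\
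&\le Ce^{-(\lambda-\Lambda')t}\,\Sigma .
\end{align*}
Here and below, $C$ is independent of $T$ and of the pair. For large $T$, (\ref{eqn:H}) implies
$$\frac d{dt}\big(\hat x^TH\hat x\big)\le-\frac{\nu_0}2|\hat x|^2+C|\varrho|^2\qquad(t\ge T).$$
The form $\hat x^TH\hat x$ is nonpositive at $T$ and tends to zero, so $\int_T^\infty|\hat x|^2\le C\int_T^\infty|\varrho|^2$. Consequently
$$\Sigma^2\le2\int_T^\infty\!|\hat x||\dot{\hat x}|\le C\int_T^\infty\!|\varrho|^2\le Ce^{-2(\lambda-\Lambda')T}\Sigma^2 .$$
Fixing $T$ large enough proves the claim.

If $\mathcal B$ had positive measure, Lusin's theorem would supply a compact subset of positive measure on which the time-$T$ map is continuous. Its image is compact. By the claim, the section of this image at any $z$ meets each translate of $\mathcal N(z)$ in at most one point. Two applications of Fubini's theorem show that the image is null, contradicting (T2). The basin of $\TQ$ is therefore null, and part (a) completes the proof of Theorem \ref{thm:main}.

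\subsection{Energy Barriers Below the Threshold}\label{sec:barrier}

Suppose that $k<\sigma(I_*)L^2$. Choose $\ell_0\in(0,L)$ with $k<\sigma(I_*)\ell_0^2$, and let $u=\ell_0-\ell$. On each of $\TP$ and $\TQ$, every solution tends to the hyperbolic cycle $\dot\phi=\ell_0/I_2$. All solutions have $\ell\to\ell_0$ and $u\to0$, so this template has class $(L,U,0)$ by Proposition \ref{prop:reg} below.

Let $m_*(c)=I_2c^2+I_*(1-c^2)$, the largest value of $m$ at a given $c$, and define
$$V(c)=k(1-c)+\frac{\ell_0^2}{2m_*(c)} .$$
Its derivative $-k+\ell_0^2g_{I_*}(c)$ is positive somewhere. Hence there are $-1<c_1<c_2<1$ with $V(c_1)<V(c_2)$.

A state with $c=c_1$, $m=m_*(c_1)$, $v=0$, and $\ell=\ell_0$ has energy $\eta=V(c_1)$. For nearby initial states, both $\sup|\ell-\ell_0|$ and $\int_0^\infty|u|$ equal the small number $|\ell(0)-\ell_0|$. By (\ref{eqn:eta}), $\dot\eta\le|u|\sqrt{2\eta/I_-}$, so $\eta\le V(c_1)+o(1)$ for all time as the neighborhood shrinks. Reaching $c=c_2$ would require $\eta\ge V(c_2)-o(1)$. Thus $c<c_2$ forever on an open set of initial states, which proves Theorem \ref{thm:conv} in this case.

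The same barrier defeats the ordinary pitch rate servo $u=\beta(\alpha_0-\alpha)$, $\beta>0$, whenever $\alpha_0^2|I_*-I_2|>k$. Indeed, $\eta-\alpha_0\ell$ has derivative $-v^TK_Dv-\beta(\alpha-\alpha_0)^2\le0$. It is bounded below by $k(1-c)-\frac12\alpha_0^2m_*(c)$, with equality when $\omega=\alpha_0y$ and $m=m_*(c)$. This lower bound is again increasing on some interval of $c$.

\subsection{Local Stability of Coning Motions}\label{sec:coning}

In the remaining case of Theorem \ref{thm:conv}, $k<\sigma(I_j)L^2$ for an index $j\in\{1,3\}$ with $I_j<I_*$. The plan is to find a periodic motion off the sagittal plane and to show that a small pitch torque can stabilize it.

Write $B=I_*$ and $D=I_j-I_2$. Tilt the body about the principal axis with moment $B$, and let it turn with $\omega=\alpha y$. In a right-handed frame $(E_1,E_2,y)$ turning with the body, $n=(s,0,c)$ and
$$M=\begin{bmatrix}A&0&d\\0&B&0\\d&0&m\end{bmatrix},\qquad
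\begin{aligned}A&=I_2+Dc^2,\\ m&=I_j-Dc^2,\\ d&=-Dsc .\end{aligned}$$
For constant $\alpha=\alpha_0>0$ and $u=0$, (\ref{eqn:dyn}) reduces to $\alpha_0^2d=-ks$. With $s\neq0$ and $\ell_0=m\alpha_0$, this reads
\begin{equation}\label{eqn:cone}
k=\alpha_0^2Dc=\ell_0^2\,g_{I_j}(c).
\end{equation}
By hypothesis, an open interval of $c\in(-1,1)$ gives such a \textit{coning motion} with $0<\ell_0<L$ and $d\ne0$. These motions are the classical permanent rotations of a heavy top. They are missing from the LaSalle set in \cite[Sec.~I-C]{GKreport}, whose equation (17) omits the derivative $\alpha y\times R^Ty$ of $R^Ty$.

To linearize, let $\delta R^T=J(\vartheta)R^T$, and let dots denote derivatives of components in the turning frame. Then $\delta\omega=\dot\vartheta$, $\delta n=\vartheta\times n$, and $\delta(M\omega)=M(\dot\vartheta-\vartheta\times\omega)+\vartheta\times M\omega$. In components,
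\begin{equation}\label{eqn:var1}
\begin{aligned}
\delta p_1&=A\dot\vartheta_1+d\dot\vartheta_3+\alpha(m-A)\vartheta_2,\\
\delta p_2&=B\dot\vartheta_2+\alpha(B-m)\vartheta_1+\alpha d\vartheta_3,\\
\delta\ell&=d\dot\vartheta_1+m\dot\vartheta_3-2\alpha d\vartheta_2 .
\end{aligned}
\end{equation}
Let $\theta=(\vartheta_1,\vartheta_2)$, and let $\mathsf K(t)$ represent $K_D$ in the basis $E_1,E_2$. The variational equations are $\delta\dot\ell=u$ and
\begin{equation}\label{eqn:var2}
\begin{aligned}
\delta\dot p_1-\alpha\,\delta p_2&=k(s\vartheta_3-c\vartheta_1)-(\mathsf K\dot\theta)_1,\\
\delta\dot p_2+\alpha\,\delta p_1&=-kc\vartheta_2-(\mathsf K\dot\theta)_2 .
\end{aligned}
\end{equation}
Rescale time so that $\alpha=1$. This replaces $k$ by $Dc$ and $K_D$ by $K_D/\alpha_0$, and gives $\mathsf K$ period $\pi$. Eliminating $\dot\vartheta_3$ leaves
\begin{equation}\label{eqn:lin}
\mathsf M\ddot\theta+\mathsf C\dot\theta+\mathsf H\theta=-\frac dm\begin{bmatrix}u\\2\,\delta\ell\end{bmatrix},\qquad\delta\dot\ell=u,
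\end{equation}
where
\begin{gather*}
\mathsf M=\mathrm{diag}(A-d^2/m,\;B),\\
\mathsf H=\mathrm{diag}(I_j-B,\;Ds^2+4d^2/m),\\
\mathsf C=\mathsf K+\begin{bmatrix}0&-G\\G&0\end{bmatrix},\quad G=A+B-m-\frac{2d^2}m .
\end{gather*}
The second entry of $\mathsf H$ equals $Ds^2(I_j+3Dc^2)/m$. After finitely many values of $c$ are discarded, $\mathsf H$ is invertible.

With $u=\delta\ell=0$, (\ref{eqn:lin}) then has no Floquet multiplier of modulus one. For a corresponding complex solution, $\dot\theta^*\mathsf M\dot\theta+\theta^*\mathsf H\theta$ would be periodic with derivative $-2\dot\theta^*\mathsf K\dot\theta$. This forces $\dot\theta=0$, and hence $\theta=0$.

We use the modal test for periodic linear systems \cite{BB,WX}: if no nonzero Floquet solution of the adjoint equation annihilates the input vector at all times, then some periodic state feedback is exponentially stabilizing. An annihilating solution for (\ref{eqn:lin}) is a functional
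$$\psi^T\mathsf M\dot\theta+\zeta^T\theta+\chi\,\delta\ell$$
that is constant along solutions for every input. Differentiating it and collecting coefficients gives
$$\zeta=\mathsf C^T\psi-\mathsf M\dot\psi,\quad\dot\zeta=\mathsf H\psi,\quad\chi=\frac dm\psi_1,\quad\dot\chi=\frac{2d}m\psi_2 .$$
Thus $\psi=(f,\dot f/2)$ for a function $f\not\equiv0$, and
\begin{equation}\label{eqn:adj}
\begin{aligned}
\tfrac d{dt}(\mathsf K\psi)_1&=r_1\ddot f+(I_j-B)f,\\
\tfrac d{dt}(\mathsf K\psi)_2&=\tfrac12\big(Bf^{(3)}+r_2\dot f\big),
\end{aligned}
\end{equation}
with $r_1=(I_2+I_j-B)/2$ and $r_2=2B+D(3c^2-1)$. The pair $(\psi,\zeta)$ also defines an adjoint solution of the homogeneous equation, so its multiplier is off the unit circle. Therefore
$$f=\sum_{h\in\mathbb Z}f_he^{\lambda_ht},\qquad\lambda_h=\lambda_0+2ih,\quad\mathrm{Re}\,\lambda_0\ne0,$$
with rapidly decreasing coefficients $f_h$.

Suppose first that $\kappa_1\ne\kappa_2$. Write $\psi_\pm=\psi_1\pm i\psi_2$, and likewise for $\mathsf K\psi$. With a suitable time origin,
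$$(\mathsf K\psi)_\pm=\bar\kappa\psi_\pm+\tilde\kappa e^{\mp2it}\psi_\mp$$
for real constants $\bar\kappa$ and $\tilde\kappa\ne0$. Comparison with (\ref{eqn:adj}) gives
$$Q_\pm(\lambda_h)f_h=\tilde\kappa\,(1\mp i\lambda_{h\pm1}/2)\,f_{h\pm1},$$
where $Q_\pm(\lambda)=\pm iB\lambda^2/2+O(|\lambda|)$ is rational with its only finite pole at $0$. The upper relation gives $|f_{h+1}|\ge|f_h|$ for large positive $h$, so those coefficients vanish. The lower relation shows that $f_h=0$ implies $f_{h-1}=0$, because $\mathrm{Re}\,\lambda_0\neq0$. Hence $f\equiv0$, a contradiction.

Suppose next that $\kappa_1=\kappa_2=\kappa$. If $f_h\ne0$, then (\ref{eqn:cone}) and (\ref{eqn:adj}) make $\nu=\alpha_0\lambda_h$ a common root of
$$r_1\nu^2-\kappa\nu+\frac{k(I_j-B)}{Dc}\quad\text{and}\quad B\nu^2-\kappa\nu+\frac{kr_2}{Dc}.$$
Their resultant is a rational function of $c$. Regard $c$ as a free parameter and let $c\to\infty$. The roots of the first polynomial stay bounded. Both roots of the second diverge, since their sum is fixed and their product diverges. So the resultant is not identically zero, and discarding finitely many more values of $c$ excludes a common root.

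In both cases, some admissible $c$ makes (\ref{eqn:lin}) stabilizable by a periodic gain $\mathsf F(t)$. By approximation, $\mathsf F$ may be taken smooth. The five linear forms $(\theta,\dot\theta,\delta\ell)$ have the tangent to the coning orbit as their common kernel. Choose tubular coordinates $(\varphi,\Xi)$ in which $\varphi$ is the phase and $\Xi$ vanishes on the orbit with these forms as its differential. Under $u=\mathsf F(\varphi)\Xi$, all five nontrivial multipliers of the orbit lie inside the unit circle, so the orbit attracts an open set.

Return to the original time scale, and use a cutoff in a thin tube around the orbit to blend this feedback with $\ell_0-\ell$. Both laws vanish on the orbit, so the result has $|u-(\ell_0-\ell)|\le\varepsilon$ everywhere, with $\varepsilon$ as small as desired. Solutions exist for all time by (\ref{eqn:eta}), and satisfy $\limsup|\ell-\ell_0|\le\varepsilon$ and $\limsup|u|\le2\varepsilon$. This gives (T1). Near $\TP\cup\TQ$ the template is exactly $\ell_0-\ell$, so Proposition \ref{prop:reg} gives (T2) and (T3) with $\Lambda=0$. The proof of Theorem \ref{thm:conv} is complete.

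\subsection{Local Stability of Rocking Gaits}\label{sec:rock}

The preceding templates rotate steadily in pitch. A gait that only rocks, even through a small angle, can also lose stability if it rocks fast enough.

\begin{proposition}
Consider a motion in $\TP$ whose pitch rate $\alpha$ is Lipschitz and $T$-periodic, with mean square $\langle\alpha^2\rangle$. If $(I_*-I_2)\langle\alpha^2\rangle>k$, then its transverse linearization has an exponentially growing solution for all sufficiently large $\kappa_1=\kappa_2=\kappa$.
\end{proposition}

To prove this, apply (\ref{eqn:var1}) and (\ref{eqn:var2}) with $c=1$, $s=d=0$, $m=I_2$, $B=I_*$, and $A=\min\{I_1,I_3\}$. They give $\mathsf M\ddot\theta+\kappa\dot\theta=O(|\theta|+|\dot\theta|)$, uniformly in $\kappa$. Let $\|\dot\theta\|^2=\dot\theta^T\mathsf M\dot\theta$, and consider the cone $\|\dot\theta\|\le C_1|\theta|/\kappa$. On its boundary, the left side has derivative at most $(C-C_1/I_++O(\kappa^{-1}))|\theta|$, while the right side has derivative $O(\kappa^{-2})|\theta|$. The cone is thus forward invariant if $C_1$ and then $\kappa$ are large.

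Inside the cone, $Y=\theta+\delta p/\kappa$ equals $\theta+O(|\theta|/\kappa)$ and satisfies
\begin{align*}
\kappa\dot Y_1&=\big(\alpha^2(B-I_2)-k\big)Y_1+O(|Y|/\kappa),\\
\kappa\dot Y_2&=\big(\alpha^2(A-I_2)-k\big)Y_2+O(|Y|/\kappa).
\end{align*}
Let $\beta_1\ge\beta_2$ be the means of the two coefficients, so that $\beta_1>0$. One period sends $Y_i$ to $(1+T\beta_i/\kappa)Y_i+O(|Y|/\kappa^2)$. If $\beta_1=\beta_2$, then $|Y|$ grows geometrically. Otherwise the sector $|Y_1|\ge|Y_2|$ is preserved, and $|Y_1|$ grows geometrically within it.

\section{Further Implementation Details}\label{sec:impl}

The toe forces are assigned as in \cite[Sec.~II]{GKreport}. The pitch moment $u$ depends only on the sagittal components of their sum. Their difference can cancel the remaining moments of that sum and supply $\tau$, which realizes (\ref{eqn:dyn}) exactly. The lateral position obeys a separate stable linear equation. An anchored template therefore brings the full pose and velocity to the sagittal plane from almost every initial state. It remains to explain how (T1)--(T3) can be checked.

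Condition (T1) can be enforced for all gains by clipping the template's torque, first to $[-\beta(L+\ell),\,\beta(L-\ell)]$ and then to $[-U,U]$. For large $\beta$, this leaves unchanged any gait with $\sup|\ell|<L$ and $\sup|u|<U$.

Pitch damping also gives (T1), with no clipping. Let $u=-\beta\alpha+u_0$, where $|u_0|\le U_0$ and $\beta,U_0>0$. If $\kappa\ge\beta\max\{1,k^2/U_0^2\}$, the kinetic energy $\mathcal T$ satisfies
$$\dot{\mathcal T}\le-\kappa|v|^2+k|v|-\beta\alpha^2+U_0|\alpha|\le-\frac{\beta\mathcal T}{I_+}+\frac{U_0^2}\beta .$$
Hence (T1) holds with $L=\sqrt2\,I_+U_0/\beta$ and $U=(1+\sqrt{2\mu})U_0$.

For the regularity conditions, write $\xi=(R,\omega,w)$ and consider a \textit{switched template}
$$(u,\dot w)=\mathcal G\big(\xi,\mathrm{sgn}\,\gamma_1(\xi),\dots,\mathrm{sgn}\,\gamma_J(\xi)\big),$$
with $\mathcal G$ locally Lipschitz for each pattern of signs. The guards $\gamma_i$ are smooth functions of positions and clocks, such as a leg length. Accordingly, each $\dot\gamma_i$ is assumed to be a locally Lipschitz function of $\xi$ that depends on neither the signs nor the gains. A state is \textit{grazing} if $\gamma_i=\dot\gamma_i=0$ there for some $i$.

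\begin{proposition}\label{prop:reg}
Suppose that almost every solution of a switched template never grazes. Suppose also that almost every solution attracted to $\TQ$ approaches a fixed compact set $\mathcal K\subset\{x=0\}$ that contains no grazing state.

(a) Condition (T2) holds, and (T3) holds with a finite $\Lambda$ determined by the body, the template, and $\mathcal K$, independently of the gains.

(b) Suppose further that there are no guards, that $\mathcal G$ is $C^1$, and that $\mathcal K$ is invariant. If the flow $Z_t$ on $\{x=0\}$ has $\|DZ_t\|\le Ce^{\Lambda t}$ on $\mathcal K$ for some $\Lambda\ge0$ and all $t\ge0$, then (T3) holds with this $\Lambda$.
\end{proposition}

Part (b) gives $\Lambda=0$ when $\mathcal K$ is a finite union of hyperbolic equilibria and limit cycles that attract within $\{x=0\}$. Hyperbolic unstable ones attract only null sets and may be omitted from $\mathcal K$. Part (a) covers hybrid limit cycles that cross their guards transversally, as well as chaotic limit sets that avoid grazing.

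To prove (a), fix a compact neighborhood of $\mathcal K$ without grazing states. Group the initial states by an integer time after which the solution lies in this neighborhood and $|\dot x|\le1$. After that time, speeds and Lipschitz constants for $z$, $\gamma_i$, and $\dot\gamma_i$ are bounded independently of the gains, and $|\gamma_i|+|\dot\gamma_i|$ is bounded below. In particular, each guard has a bounded number of zeros per unit time.

For two solutions as in (T3), let
$$\mathsf d(t)=\sup_{[T,\infty)}|x-\tilde x|+\sup_{[T,t]}\mathrm{dist}(z,\tilde z).$$
Suppose that their signs for some guard begin to disagree at a time $t_j\ge T$, and that $\mathsf d(t_j)$ is below a small fixed $\varepsilon$. Both guard values are then $O(\mathsf d(t_j))$. Their rates have the same sign and stay bounded away from zero for a fixed time. The disagreement therefore lasts at most $C\mathsf d(t_j)$. As long as $\mathsf d\le\varepsilon$,
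$$\mathsf d(t)\le\mathsf d(T)+C\int_T^t\mathsf d+C\sum_{t_j<t}\mathsf d(t_j).$$
There are at most $C(1+t-T)$ terms in the sum. Gr\"onwall's inequality gives $\mathsf d(t)\le Ce^{\Lambda(t-T)}\mathsf d(T)$, with $\Lambda$ independent of the gains. If $\mathsf d$ reaches $\varepsilon$, compactness extends this bound to all later times with a larger $C$. This is (T3).

For (T2), group the initial states into countably many sets whose solutions on $[0,T]$ remain in a common compact set without grazing states. Apply the same estimate to the whole state in reversed time. On each of these sets the time-$T$ map has a Lipschitz inverse, and Lipschitz maps preserve null sets. A general theory of such flows is given in \cite{BSKR}.

To prove (b), choose $T_0$ with $\|DZ_{T_0}\|<e^{\Lambda'T_0}$ on $\mathcal K$. The full time-$T_0$ map is $C^1$. For solutions close to $\mathcal K$ and within a small $\varepsilon$ of each other, it follows that
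\begin{align*}
\mathrm{dist}(z,\tilde z)(t+T_0)\le{}& e^{\Lambda'T_0}\,\mathrm{dist}(z,\tilde z)(t)\\
&+C|x(t)-\tilde x(t)| .
\end{align*}
Iteration gives (\ref{eqn:T3}) until the solutions separate by $\varepsilon$, and compactness again handles later times.

\section{Assumptions}
\begin{enumerate}
\item The mechanical model is that of \cite{GKreport}: a rigid torso whose lateral axis is principal, massless legs, and two toes that supply any required force for all time. Flight phases, slipping, and impulsive torques are not treated. Hybrid behavior here means switching within the template while the anchoring controller remains active.
\item Conditions (T1)--(T3) concern the spatial closed loop. Proposition \ref{prop:reg} verifies the last two for templates with a continuous state. For a template with resets of $w$ they must be checked separately, although Theorem \ref{thm:main}(a) needs neither.
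\item Anchoring means convergence to $\TP$. Which planar behavior is reached within $\TP$ is left to the template.
\item The threshold $\bar\sigma L^2$ is sharp for the class as a whole, and a particular template may need less stiffness.
\begin{itemize}
\item For $k<\sigma(I_*)L^2$, a momentum servo already fails. For $\sigma(I_*)L^2\le k<\bar\sigma L^2$, the counterexample uses feedback from the roll and yaw states.
\item The boundary case $k=\bar\sigma L^2$ is not decided, and the damping bound (\ref{eqn:gain}) is not claimed to be optimal.
\end{itemize}
\end{enumerate}

\end{document}
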